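# Low-Rate Compression of Discrete Memoryless Sources with Wasserstein Distortion and Arbitrary Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distortion compares distributions of local features that are pooled by a probability mass function (PMF) of width $\sigma$. Qiu and Wagner bounded its low-rate behavior for one PMF, the two-sided geometric. For finite-alphabet i.i.d. sources and nonconstant features with a finite window, we prove achievability and converse bounds for every pooling PMF. At low enough rates they agree to within an arbitrarily small fraction of the rate and a constant factor in the distortion, uniformly over the PMF. We then identify all low-rate convergence regions that symmetric unimodal PMFs of width $\sigma$ on the integers can produce. Each one arises from PMFs whose ratio to the geometric PMF tends to one uniformly. For Gaussian pooling on the integers at rate $\sigma^\alpha$, $-1<\alpha<0$, the optimal distortion is a stretched exponential, and we find the constant in its exponent.

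## I. Introduction

Rate-distortion theory asks how accurately a source can be reproduced from a given number of bits. For a stationary Gaussian source under squared error, the answer is obtained from the spectrum by reverse water-filling [1], [2]. Squared error is a poor model of perception, however, and this has led to the study of *realism* constraints, which compare distributions instead of samples [3].

*Wasserstein distortion* [4] interpolates between the two kinds of constraint. Around each location, local features are pooled into a distribution with weights given by a *pooling PMF*. The distributions obtained from the source and the reconstruction are then compared by optimal transport. The measure is now used to optimize image codecs [5], [6]. The features and the PMF are left to the designer, and uniform, raised-cosine and geometric weights are all discussed in [4].

The only published coding theorems that we know of for this measure are due to Qiu and Wagner [7]. They consider a finite-alphabet i.i.d. sequence, take the letters themselves as features, and pool with a two-sided geometric PMF of width $\sigma\to\infty$. Write the rate as $\sigma^\alpha$ and the distortion as $\sigma^\beta$. They show that every $\beta>-1/2$ is achievable at zero rate, that $\alpha+\beta>-3/2$ is achievable for $-1<\alpha<0$, and that the exponent $-1/2$ cannot be improved when $\alpha<-2$.

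This work determines how far such bounds can be moved by the choice of code, features and PMF. We keep the finite-alphabet i.i.d. source, but allow any lattice dimension, any nonconstant feature with a finite window, and any PMF. Our main theorem bounds the low-rate distortion above and below by one spectral function, with constants that do not depend on the PMF. It has two main consequences.

The first is a complete list of the tradeoffs produced by symmetric unimodal PMFs of width $\sigma$ on $\mathbb Z$. The best $\beta$ always equals $-1/2$ for $\alpha<-1$, and it is at most $-1-\alpha/2$ for $-1\le\alpha<0$. Apart from monotonicity and right-continuity, there is no other restriction. Moreover, every permitted tradeoff can be obtained by multiplying the geometric weights by factors that tend to one uniformly. One such perturbation makes the line $\alpha+\beta=-3/2$ of [7] exactly optimal. Another makes it unachievable for $-1<\alpha<0$, and a third makes every $\beta$ achievable there.

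The second concerns Gaussian pooling, for which powers of $\sigma$ are the wrong scale. On $\mathbb Z$, at a rate of $R=\sigma^\alpha$ nats with $-1<\alpha<0$, the optimal distortion is
$$\exp\Big(-\big(\tfrac12+o(1)\big)(3\pi\sigma R/r)^{2/3}\Big),$$
where $r$ is the rank of the spectral density of the features.

The difficulty lies in the converse. The classical comparison with a Gaussian source loses a relative entropy term [8], which is infinite for a discrete source. In addition, Wasserstein distortion controls only the first moment of the error, and smooth pooling forces us to work at exponentially fine resolution. We address these problems by observing the pooled features in Gaussian noise and bounding the information in that observation twice, before and after the message is known.

Several ingredients are borrowed. The first of these bounds builds on the decision-feedback argument for intersymbol interference channels [9], [10]. Carmon and Shamai [11] used that argument to obtain bounds for scalar i.i.d. inputs that are tight at low signal-to-noise ratio. Our version treats nonlinear vector functions of an i.i.d. field, with an error that is uniform over filters. Breuillard and Varjú [12] give a related uniform bound, up to a constant factor, for the entropy of Bernoulli convolutions. Our second bound uses the I-MMSE identity [13]. The achievability proof uses posterior sampling, as in [3]. That discrete sequences can match low-pass signals with exponential accuracy is known from sigma-delta quantization [14].

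Section II defines the distortion measure and the coding problem. Section III states the results. Section IV proves the main theorem, and Appendix A derives its consequences.

## II. Wasserstein Distortion

Let $\mathbf X=\{X_n\}_{n\in\mathbb Z^\nu}$ be i.i.d. over a finite alphabet $\mathcal X$, with every letter having positive probability. Reconstructions use the same alphabet. Sequences correspond to $\nu=1$ and images to $\nu=2$. Write $(T^n\mathbf x)_k=x_{n+k}$.

The feature map $\phi$ is any nonconstant function of the coordinates in a finite window $\Lambda$. We label its values $1,\dots,A$ and set $z_n=\phi(T^n\mathbf x)$. Given a PMF $q$ on $\mathbb Z^\nu$, the pooled distribution at $n$ is
$$y_n=\sum_k q(k)\,\delta_{z_{n+k}},$$
which we regard as a vector in $\mathbb R^A$. We define $\hat y_n$ from the reconstruction in the same way.

Fix $p\ge1$ and a cost $d$ on pairs of feature values that is zero on the diagonal and positive elsewhere. Let $W_p^p(y,\hat y)$ be the minimum of $\mathbb E[d^p]$ over couplings of $y$ and $\hat y$. The distortion over the block $B=\{-N,\dots,N\}^\nu$ is
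$$D=\frac1{|B|}\sum_{n\in B}W_p^p(y_n,\hat y_n).$$

These assumptions are in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$, the source law, $\phi$, $d$ and $p$. They may change from line to line, and $a\asymp a'$ means $ca'\le a\le Ca'$. Logarithms are natural and $|\cdot|$ is the Euclidean norm on vectors.

The sandwich argument of [7] places $W_p^p$ between $d_{\min}^p$ and $d_{\max}^p$ times the total variation distance, where $d_{\min}$ and $d_{\max}$ are the extreme off-diagonal costs. Hence
$$W_p^p(y,\hat y)\asymp|y-\hat y|.\tag{1}$$

**Definition II.1.** A code of rate $R$ maps $\mathcal X^B$ to at most $\lceil e^{|B|R}\rceil$ messages, and maps each message to an element of $\mathcal X^B$. It is applied separately to each block in the tiling of $\mathbb Z^\nu$ by translates of $B$. The pair $(R,\Delta)$ is *achievable* if there are codes of rate $R$ with $N\to\infty$ and $\limsup\mathbb E[D]\le\Delta$. We write $\Delta_q(R)$ for the least $\Delta$ such that $(R,\Delta)$ lies in the closure of the set of achievable pairs.

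The axioms P.1–P.6 of [4], [7] for a family $q_\sigma$ allow $\sigma$ to be reparameterized. To compare exponents across families, we must fix its scale.

**Definition II.2.** A family $q_\sigma$ on $\mathbb Z$ is *admissible* if each $q_\sigma$ is symmetric and nonincreasing in $|k|$, and, as $\sigma\to\infty$,
$$q_\sigma(0)=O(1/\sigma),\qquad \sum_k|k|\,q_\sigma(k)=O(\sigma).$$

An example is the geometric family $g_\sigma(k)=\tanh(\frac1{2\sigma})\,e^{-|k|/\sigma}$. Admissibility implies P.1, P.2 and P.6. The other three axioms concern only $\sigma$ near zero, and can always be met by taking $q_\sigma=g_\sigma$ there.

**Definition II.3** (following [7]). The *convergence rate region* $\mathcal C$ of a family is the closure of the set of $(\alpha,\beta)$ such that $\Delta_{q_\sigma}(\sigma^\alpha)\le\sigma^\beta$ for all large $\sigma$. Its *boundary* is the function
$$b(\alpha)=\inf\{\beta:(\alpha,\beta)\in\mathcal C\},\qquad\alpha<0.$$

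The region is the same whether rates are measured in bits or in nats.

## III. The Tradeoff under Arbitrary Pooling

Let $U_n=\delta_{Z_n}-\mathbb E[\delta_{Z_n}]\in\mathbb R^A$. For $\omega\in[-\pi,\pi]^\nu$, define
$$S(\omega)=\sum_k\mathbb E[U_kU_0^{\mathsf T}]e^{-ik\cdot\omega},\qquad Q(\omega)=\sum_kq(k)e^{ik\cdot\omega}.$$
The matrix $S$ is positive semidefinite, and its entries are trigonometric polynomials, not all zero. Let $\lambda_1(\omega)\ge\dots\ge\lambda_A(\omega)$ be the eigenvalues of $|Q(\omega)|^2S(\omega)$. Integrals over frequency, and measures of sets of frequencies, refer to the uniform probability measure. For $s\ge0$, put
$$\rho(s)=\frac12\sum_j\int\log(1+s\lambda_j),\qquad \tau(s)^2=\sum_j\int\frac{\lambda_j}{1+s\lambda_j}.\tag{2}$$
Since $x/(1+x)\le\log(1+x)$, we have
$$s\,\tau(s)^2\le2\rho(s).\tag{3}$$
The function $\rho$ increases continuously from $0$ to $\infty$, so we may define
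$$\Theta_q(R)=\tau\big(\rho^{-1}(R)\big).$$
This is a smoothed form of reverse water-filling with water level $1/s$.

**Theorem III.1.** *Under the assumptions of Section II, every PMF $q$ on $\mathbb Z^\nu$ satisfies*
$$\Delta_q(R)\le C\,\Theta_q(R)\qquad\text{for all }R\ge0,\tag{4}$$
*and, for every $0<\epsilon<1$,*
$$\Delta_q\big((1-\epsilon)R\big)\ge c\,\epsilon^{3/2}\,\Theta_q(R)\qquad\text{for }0\le R\le c\,\epsilon^2.\tag{5}$$
*The constants do not depend on $q$, $R$ or $\epsilon$.*

Some restriction on $R$ is needed in (5), because $\Delta_q$ vanishes at rate $\log|\mathcal X|$ while $\Theta_q$ is always positive. We do not determine the best constants.

We first use the theorem to find the extreme cases among admissible families.

**Theorem III.2.** *Let $\nu=1$ and let $q_\sigma$ be admissible. With constants that may also depend on the family, for all large $\sigma$ and $0\le R\le c$,*
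$$c\,\sigma^{-1/2}e^{-C\sigma R}\le\Delta_{q_\sigma}(R)\le C\,\sigma^{-1/2}(1+\sigma R)^{-1/2}.\tag{6}$$
*Up to the values of the constants, uniform pooling attains the upper bound, and some admissible family attains the lower bound.*

All intermediate exponents also occur.

**Theorem III.3.** *Let $\nu=1$. A function $b:(-\infty,0)\to[-\infty,\infty)$ is the boundary for some admissible family if and only if*

1. *$b$ is nonincreasing and right-continuous;*
2. *$b(\alpha)=-1/2$ for $\alpha<-1$;*
3. *$b(\alpha)\le-1-\alpha/2$ for $-1\le\alpha<0$.*

*For each such $b$, the family can be chosen to depend on $b$ alone and to satisfy*
$$\sup_k\left|\frac{q_\sigma(k)}{g_\sigma(k)}-1\right|=O\!\left(\frac1{\log\sigma}\right).\tag{7}$$

Thus the converse exponent of [7] extends from $\alpha<-2$ to $\alpha<-1$ for every admissible family, and for no admissible family does it extend to any $\alpha>-1$. The three perturbations in the introduction correspond to taking $b(\alpha)$ equal to $-3/2-\alpha$, to $-1-\alpha/2$, and to $-\infty$ on $[-1,0)$.

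Because $\epsilon$ in (5) can be arbitrarily small, Theorem III.1 also yields exact constants in the exponent for smooth pooling. Let
$$r=\max_\omega\operatorname{rank}S(\omega),\qquad\kappa_\nu=(2\pi)^{\nu/2}\,\Gamma(2+\nu/2).$$

**Theorem III.4.** *Let $q_\sigma(k)\propto e^{-|k|^2/(2\sigma^2)}$ on $\mathbb Z^\nu$. Suppose that $\sigma\to\infty$, $R\to0$ and $\sigma^\nu R/(\log\sigma)^{1+\nu/2}\to\infty$. Then*
$$\log\frac1{\Delta_{q_\sigma}(R)}=(1+o(1))\left(\frac{\kappa_\nu\,\sigma^\nu R}{r}\right)^{2/(\nu+2)}.$$
*Write $a=|\mathcal X|$. If the feature is a word of length $\ell$ in $\mathbb Z$, then $r=a^\ell-a^{\ell-1}$. If it is an $\ell\times\ell$ patch in $\mathbb Z^2$, then $r=a^{\ell^2}-2a^{\ell(\ell-1)}+a^{(\ell-1)^2}$.*

For images the exponent is $2\sigma\sqrt{\pi R/r}$. For words and patches, it depends on neither the letter probabilities nor the cost.

Finally, we evaluate the bounds for geometric pooling. For images we use the product PMF $g_\sigma\otimes g_\sigma$, on which the experiments of [4] are based.

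**Corollary.** *For large $\sigma$ and $C\sigma^{-\nu}\le R\le c$,*
$$\Delta_{g_\sigma}(R)\asymp\sigma^{-2}R^{-3/2}\qquad(\nu=1),$$
$$\Delta_{g_\sigma\otimes g_\sigma}(R)\asymp\sigma^{-4}R^{-3/2}\log^2\min\{\sigma^2R,\,1/R\}\qquad(\nu=2).$$

Theorem III.1 is proved next. The remaining statements are proved in Appendix A.

## IV. Low-Rate Analysis

The PMF $q$ is fixed in this section. Rates of convergence as $N\to\infty$ may depend on $q$, but $c$ and $C$ do not. For a random vector $F$, write $\|F\|_t=(\mathbb E|F|^t)^{1/t}$.

We first express the features as a linear function of a white field, using the standard martingale decomposition. Order $\mathbb Z^\nu$ lexicographically. For a function $F$ of finitely many letters, let
$$P_nF=\mathbb E[F\mid X_k,\,k\le n]-\mathbb E[F\mid X_k,\,k<n].$$
By independence, $P_nF=0$ unless $F$ involves $X_n$, and $F-\mathbb EF=\sum_nP_nF$.

The entries of the vectors $P_0U_k$, $k\in\mathbb Z^\nu$, therefore span a finite-dimensional subspace of $L^2$. Let the entries of $\xi_0$ be an orthonormal basis of it, and let $\xi_n$ be the translate of $\xi_0$ by $n$. There is a finite set $J$ with $0\in J\subset\{k:k\le0\}$ such that $\xi_n$ is a bounded function of $X_{n+J}$, and
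$$\mathbb E[\xi_n\mid X_k,\,k<n]=0.$$
It follows that the entries of all the $\xi_n$ together are orthonormal. Also, $U_n=\sum_kH_k\xi_{n+k}$ for finitely many deterministic matrices $H_k$. This identity holds for every configuration, since the source has full support. None of these objects depends on $q$.

The centered pooled field $V_n=Y_n-\mathbb E[Y_0]$ is thus obtained from $\xi$ by a filter with transfer matrix
$$G(\omega)=Q(\omega)\sum_kH_ke^{ik\cdot\omega},\qquad GG^*=|Q|^2S.$$
Let the $\eta_n$ be independent standard Gaussian vectors in $\mathbb R^A$, independent of the source. Both halves of the proof use the observation
$$O_n(s)=\sqrt s\,V_n+\eta_n.$$

To work within one block, extend the letters and the noise in $B$ periodically, and mark quantities computed from this extension with a tilde. We write $\tilde O(s)=(\tilde O_n(s))_{n\in B}$. For every configuration,
$$\frac1{|B|}\sum_{n\in B}|y_n-\tilde y_n|\le e_N:=2\sum_kq(k)\frac{|\{n\in B:n+k+\Lambda\not\subset B\}|}{|B|},\tag{8}$$
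and $e_N\to0$ by dominated convergence.

For large $N$, two translates of $J$ on the torus are either disjoint or overlap as they would in $\mathbb Z^\nu$. The entries of $(\tilde\xi_n)_{n\in B}$ are then centered and orthonormal. Hence the covariance matrix $K$ of $(\tilde V_n)_{n\in B}$ is block circulant, with eigenvalues $\lambda_j(\omega)$ for $\omega\in\frac{2\pi}{2N+1}B$.

Let $\rho_N$ and $\tau_N^2$ be the corresponding Riemann sums for (2). They converge to $\rho$ and $\tau^2$, because the integrands are continuous. The Gaussian maximum-entropy bound gives
$$I\big(X_B;\tilde O(s)\big)\le\tfrac12\log\det(I+sK)=|B|\,\rho_N(s).\tag{9}$$
Let $L_n(s)$ be the best linear estimate of $\tilde V_n$ from $\tilde O(s)$. The error covariance is $K(I+sK)^{-1}$, so by cyclic symmetry,
$$\|\tilde V_n-L_n(s)\|_2=\tau_N(s)\qquad\text{for all }n\in B.\tag{10}$$

**Lemma IV.1.** *Let $F=\sum_k(a_k\xi_k+a_k'\eta_k)$ with deterministic, square-summable matrix coefficients. Then $\|F\|_4\le C\|F\|_2$. For large $N$, the same holds for linear functions of $(\tilde\xi_k,\eta_k)_{k\in B}$.*

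*Proof.* Since $\|F\|_4^2\le\sum_i\|F_i\|_4^2$, we may assume that $F$ is scalar. Greedy coloring divides the sites into at most $|J|^2$ classes such that the windows $k+J$ within a class are disjoint. The $\xi_k$ within a class are independent and bounded.

Independent centered variables $w_k$ satisfy $\mathbb E(\sum_k w_k)^4\le3(\sum_k\|w_k\|_4^2)^2$. Apply this to each class and to the Gaussian terms, and use the triangle inequality. This gives $\|F\|_4^2\le C\sum_k(|a_k|^2+|a_k'|^2)=C\|F\|_2^2$. The argument on the torus is identical. ∎

### A. Achievability – Posterior Sampling

*Proof of (4).* Choose $s$ with $\rho(s)=R$. Given $\tilde O(s)$, draw $\hat X_B$ from the conditional law of $X_B$, conditionally independently of $X_B$. By (9) and data processing,
$$I(X_B;\hat X_B)\le|B|\,\rho_N(s).$$
For $x,\hat x\in\mathcal X^B$, define
$$\tilde D(x,\hat x)=\frac1{|B|}\sum_{n\in B}|\tilde y_n(x)-\tilde y_n(\hat x)|.$$
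The pairs $(X_B,\tilde O(s))$ and $(\hat X_B,\tilde O(s))$ have the same law, so (10) applies to both. The triangle inequality gives $\mathbb E[\tilde D(X_B,\hat X_B)]\le2\tau_N(s)$.

Now regard blocks as the letters of a memoryless source with distortion measure $\tilde D$. Fix $\gamma>0$. By Shannon's source coding theorem [2], for every large odd $m$ there is a code for $m^\nu$ blocks with rate at most $\rho_N(s)+\gamma$ per site and mean distortion at most $2\tau_N(s)+\gamma$.

Arrange these blocks into a cube of side $m(2N+1)$. By (1) and (8), the expected Wasserstein distortion is at most $C(2\tau_N(s)+\gamma+2e_N)$. Let $m\to\infty$, then $\gamma\to0$ and $N\to\infty$. ∎

### B. Converse – Lower Bound

The converse rests on two lemmas. The first says that (9) is nearly tight whenever $\rho(s)$ is small, however large the signal-to-noise ratio is at individual frequencies. Its proof is in Section IV-C.

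**Lemma IV.2.** *For every $q$ and $s>0$,*
$$\liminf_{N\to\infty}\frac1{|B|}I\big(X_B;\tilde O(s)\big)\ge\rho(s)-C\rho(s)^{3/2}.$$

The second says that the observation adds little to an accurate description of the pooled features.

**Lemma IV.3.** *Let $M$ be a function of $X_B$, let each $\hat V_n$ be a function of $M$, and let $\bar D=|B|^{-1}\sum_{n\in B}\mathbb E|\tilde V_n-\hat V_n|$. For large $N$,*
$$\frac1{|B|}I\big(X_B;\tilde O(s)\mid M\big)\le C\,\bar D^{2/3}\,s\,\tau_N(s)^{4/3}.$$

*Proof.* For a square-integrable random vector $V$ and independent standard Gaussian noise $\eta$, the I-MMSE identity [13] states that
$$\frac{d}{du}I(V;\sqrt u\,V+\eta)=\frac12\big\|V-\mathbb E[V\mid\sqrt u\,V+\eta]\big\|_2^2.$$
Let $E_n(u)=\tilde V_n-\mathbb E[\tilde V_n\mid\tilde O(u),M]$. Applying the identity for each value of $M$ gives
$$I\big(X_B;\tilde O(s)\mid M\big)=\frac12\int_0^s\sum_{n\in B}\|E_n(u)\|_2^2\,du.\tag{11}$$

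Conditional expectation is a contraction on $L^t$ for $t\ge1$. Hence $\|E_n(u)\|_t\le2\|\tilde V_n-F\|_t$ for every function $F$ of $(\tilde O(u),M)$. We use this once with $F=\hat V_n$ and once with $F=L_n(u)$. By Lemma IV.1 and (10),
$$\|E_n(u)\|_1\le2\,\mathbb E|\tilde V_n-\hat V_n|,\qquad\|E_n(u)\|_4\le C\tau_N(u).$$
Hölder's inequality gives $\|E_n\|_2^2\le\|E_n\|_1^{2/3}\|E_n\|_4^{4/3}$. Averaging over $n$ and using concavity,
$$\frac1{|B|}\sum_{n\in B}\|E_n(u)\|_2^2\le C\,\bar D^{2/3}\,\tau_N(u)^{4/3}.$$
The function $u\,\tau_N(u)^2$ is nondecreasing, so $\tau_N(u)^{4/3}\le(s/u)^{2/3}\tau_N(s)^{4/3}$ for $u\le s$. Since $\int_0^s(s/u)^{2/3}du=3s$, the lemma follows from (11). ∎

*Proof of (5).* Let $(R',\Delta)$ be achievable, and consider a sequence of codes that achieves it. Let $M$ be the message for the block $B$, and put $\hat V_n=\tilde y_n(\hat X_B)-\mathbb E[Y_0]$. By (1) and (8),
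$$\bar D\le C\,\mathbb E[D]+2e_N.$$
Since $M$ is a function of $X_B$, for every $s>0$ we have
$$\log\lceil e^{|B|R'}\rceil\ge I\big(M;\tilde O(s)\big)=I\big(X_B;\tilde O(s)\big)-I\big(X_B;\tilde O(s)\mid M\big).$$
Divide by $|B|$ and let $N\to\infty$. Lemmas IV.2 and IV.3, together with (3), yield
$$R'\ge\rho(s)\left[1-C\sqrt{\rho(s)}-C\left(\frac{\Delta}{\tau(s)}\right)^{2/3}\right].\tag{12}$$
By continuity, (12) holds on the closure of the set of achievable pairs.

For $R>0$, take $\rho(s)=R$, $R'=(1-\epsilon)R$ and $\Delta=\Delta_q(R')$. Then
$$\epsilon\le C\sqrt R+C\big(\Delta/\Theta_q(R)\big)^{2/3}.$$
If $C\sqrt R\le\epsilon/2$, this gives (5). The case $R=0$ follows because $\Delta_q$ is nonincreasing and $\Theta_q$ is continuous. ∎

### C. Decision-Feedback Argument

*Proof of Lemma IV.2.* Write $\rho=\rho(s)$. We may assume that $\rho\le1$, since otherwise the claim is trivial with $C\ge1$. We construct a linear estimate of $\xi_0$ on the infinite lattice, show that it depends only weakly on the letters near the origin, and then use it to bound the information in a block.

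*1) The linear estimate.* Let $\Pi_n$ be the orthogonal projection in $L^2$ onto the closed linear span of the entries of all the $O_k(s)$ and of the $\xi_k$ with $k<n$. Put
$$\psi=\Pi_0\xi_0,\qquad t=\mathbb E|\psi|^2=\mathbb E\langle\xi_0,\psi\rangle.$$

We use the following prediction formula [15]. Suppose that a weakly stationary vector field on $\mathbb Z^\nu$ has a continuous, positive definite spectral density $\Omega$. Then the error covariance $\Xi$ of linear prediction from the lexicographic past satisfies
$$\log\det\Xi=\int\log\det\Omega.$$
This also follows by factoring the covariance determinant on a cube into successive prediction errors and applying Szegő's limit theorem for multilevel block Toeplitz matrices [16].

The residual of $\xi$ after projection onto the span of the observations has spectral density $(I+sG^*G)^{-1}$. Its prediction error at the origin is $\xi_0-\psi$. Since $\det(I+sG^*G)=\prod_j(1+s\lambda_j)$, we obtain
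$$\det\big(I-\mathbb E[\psi\psi^{\mathsf T}]\big)=e^{-2\rho}.$$
The eigenvalues of $\mathbb E[\psi\psi^{\mathsf T}]$ lie in $[0,1]$ and sum to $t$. The determinant is therefore between $1-t$ and $e^{-t}$, and so
$$2\rho-2\rho^2\le t\le2\rho.\tag{13}$$

*2) Weak dependence on nearby letters.* Expand $\psi=\sum_k(a_k\xi_k+a_k'\eta_k)$, where $a_k=\mathbb E[\psi\,\xi_k^{\mathsf T}]$. If $k<0$, then $\Pi_0\xi_k=\xi_k$, so $a_k=\mathbb E[\xi_0\xi_k^{\mathsf T}]=0$. If $k\ge0$, then $\Pi_k\psi=\psi$. By stationarity, the Frobenius norm of $a_k$ then satisfies
$$\|a_k\|_{\mathrm F}=\big\|\mathbb E[\psi\,(\Pi_k\xi_k)^{\mathsf T}]\big\|_{\mathrm F}\le\|\psi\|_2\,\|\Pi_k\xi_k\|_2=t.$$

Form $\psi'$ from $\psi$ by deleting the terms $a_k\xi_k$ for which $k+J$ meets $J$. There are at most $|J|^2$ of these. Thus $\psi'$ is independent of $X_J$, and
$$\|\psi'\|_2\le\sqrt t,\qquad\|\psi-\psi'\|_2\le|J|\,t.$$
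Let $\Sigma_n=\mathbb E[\xi_n\xi_n^{\mathsf T}\mid X_k,\,k<n]$. The matrix $\Sigma_0$ is a bounded function of $X_J$ with mean $I$. Hence $\mathbb E[\psi'^{\mathsf T}\Sigma_0\psi']=\|\psi'\|_2^2\le t$, and
$$\mathbb E[\psi^{\mathsf T}\Sigma_0\psi]\le t+C\|\psi-\psi'\|_2\|\psi+\psi'\|_2\le t+Ct^{3/2}.\tag{14}$$

Set $C_0=\frac43\max|\xi_0|^3$, and for a random vector $F$ define
$$\Phi(F)=\mathbb E\Big[\langle\xi_0,F\rangle-\tfrac12F^{\mathsf T}\Sigma_0F-C_0|F|^3\Big].$$
Lemma IV.1 gives $\mathbb E|\psi|^3\le Ct^{3/2}$. With (13) and (14), this shows that
$$\Phi(\psi)\ge\tfrac t2-Ct^{3/2}\ge\rho-C\rho^{3/2}.\tag{15}$$

*3) Information in a block.* Fix $\gamma>0$. The functional $\Phi$ is continuous on $L^4$. By Lemma IV.1, there is a finite linear combination $\psi^\circ$ of the $O_k(s)$ and of the $\xi_k$, $k<0$, with matrix coefficients, such that $\Phi(\psi^\circ)\ge\Phi(\psi)-\gamma$. Let $\tilde\psi_n$ be the same combination of the $\tilde O_{n+k}(s)$ and $\tilde\xi_{n+k}$.

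Write $X_{<n}=(X_k)_{k\in B,\,k<n}$. Suppose that $n\in B$ is farther from the boundary of $B$ than a fixed distance determined by $\psi^\circ$ and $J$. Then $\tilde\xi_n=\xi_n$, and $\tilde\psi_n$ is a function of $(\tilde O(s),X_{<n})$.

Let $\xi_n'$ be $\xi_n$ recomputed with an independent copy of $X_n$, and let $\mathbb E'$ average over that copy alone. Under $\mathbb E'$, the vector $\xi_n'$ has mean zero and covariance $\Sigma_n$. The third derivative of $u\mapsto\log\mathbb E'e^{u\langle\xi_n',v\rangle}$ is a third central moment under a tilted law, so it is at most $(2|v|\max|\xi_0|)^3$. Taylor's theorem gives, for every vector $v$,
$$\log\mathbb E'e^{\langle\xi_n',v\rangle}\le\tfrac12v^{\mathsf T}\Sigma_nv+C_0|v|^3.\tag{16}$$

The quantity $I(X_n;\tilde O(s)\mid X_{<n})$ is the mean relative entropy of the law of $X_n$ given $(\tilde O(s),X_{<n})$ with respect to the source law. Apply the variational inequality $D_{\mathrm{KL}}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$ to each of these conditional laws. We obtain
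$$I\big(X_n;\tilde O(s)\mid X_{<n}\big)\ge\mathbb E\Big[\langle\xi_n,\tilde\psi_n\rangle-\log\mathbb E'e^{\langle\xi_n',\tilde\psi_n\rangle}\Big]\ge\Phi(\tilde\psi_0),$$
where the last step uses (16) and cyclic symmetry.

For each fixed $k$, $\tilde V_k\to V_k$ uniformly as $N\to\infty$. Hence $\Phi(\tilde\psi_0)\to\Phi(\psi^\circ)$. The excluded sites form a vanishing fraction of $B$, and their terms in the chain rule are nonnegative. Therefore
$$\liminf_{N\to\infty}\frac1{|B|}I\big(X_B;\tilde O(s)\big)\ge\Phi(\psi)-\gamma.$$
Let $\gamma\to0$ and apply (15). ∎

## Appendix A: Proofs for Section III

Two lemmas reduce Theorem III.1 to estimates on $Q$.

**Lemma A.1.** *We have $\lambda_j\le C|Q|^2$ everywhere. There is an $\omega_0\in(0,\pi)$, independent of $q$, such that $\lambda_1\ge c|Q|^2$ on $[-\omega_0,\omega_0]^\nu$.*

*Proof.* Since $S$ is continuous, it suffices to show that $S(0)\ne0$. For large $N$, the vector $\sum_{n\in B}\tilde U_n$ has mean zero and covariance $|B|S(0)$. If $S(0)=0$, then by full support every periodic configuration has a feature histogram equal to the law of $Z_0$. The histogram of a constant configuration is a point mass. So $Z_0$ would be almost surely constant, and $\phi$ would be constant. ∎

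**Lemma A.2.** *Let $E$ be a set of frequencies of measure $\mu>0$.*

*(i) If $E\subset[-\omega_0,\omega_0]^\nu$ and $|Q|\ge h$ on $E$, then $\Delta_q(R)\ge c\,h\sqrt\mu\,e^{-2R/\mu}$ for $0\le R\le c$.*

*(ii) If $\int_{E^c}|Q|^2\le\theta^2$ with $0<\theta\le1/2$, then $\Delta_q\big(C\mu\log(1/\theta)\big)\le C\theta$.*

*Proof.* For (i), Lemma A.1 gives $\lambda_1\ge\lambda:=ch^2$ on $E$. Choose $s$ with $\rho(s)=2R$. Then $2R\ge\frac\mu2\log(1+s\lambda)$, so
$$\tau(s)^2\ge\frac{\mu\lambda}{1+s\lambda}\ge\mu\lambda\,e^{-4R/\mu}.$$
Apply (5) with $\epsilon=1/2$.

For (ii), take $s=\mu/\theta^2$ and split the integrals in (2) between $E$ and $E^c$. This gives
$$\rho(s)\le C\mu\log(1+Cs)+Cs\theta^2\le C\mu\log(1/\theta),$$
$$\tau(s)^2\le A\mu/s+C\theta^2\le C\theta^2.$$
Apply (4). ∎

*Proof of Theorem III.2.* The first-moment condition gives $|Q|\ge1/2$ for $|\omega|\le c/\sigma$. Lemma A.2(i) then yields the lower bound in (6).

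For the upper bound, first note that $\tau(0)^2\le C\sum_kq_\sigma(k)^2\le Cq_\sigma(0)\le C/\sigma$. Unimodality gives $|1-e^{i\omega}|\,|Q(\omega)|\le2q_\sigma(0)$, so $|Q(\omega)|\le C/(\sigma|\omega|)$. Hence
$$\rho(s)\le C\int_{\mathbb R}\log\Big(1+\frac{Cs}{\sigma^2\omega^2}\Big)d\omega\le\frac{C\sqrt s}\sigma.$$
If $\rho(s)=R>0$, then $s\ge c\sigma^2R^2$, and (3) gives $\tau(s)^2\le C/(\sigma^2R)$. Since also $\tau(s)\le\tau(0)$, the upper bound follows from (4).

For the uniform PMF on $m=2\lfloor\sigma\rfloor+1$ points,
$$Q(\omega)=\frac{\sin(m\omega/2)}{m\sin(\omega/2)}.$$
Put $w=R+2\pi/m$, which is at most $\omega_0$ for small $R$ and large $\sigma$. On at least a third of $[-w,w]$ we have $|\sin(m\omega/2)|\ge1/2$, and there $|Q|\ge1/(mw)$. Lemma A.2(i) gives $\Delta_{q_\sigma}(R)\ge c/(m\sqrt w)$, which matches the upper bound.

For the other extreme, let $q_\sigma(k)\propto\chi(k/\sigma)$, where
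$$\chi(x)=\int_{|x|}^\infty u^{-5}\sin^6u\,du.$$
The function $\chi$ is bounded, even, decreasing in $|x|$ and $O(x^{-4})$, so the family is admissible. Since $\chi'(x)=-\sin x\,(\sin x/x)^5$, the Fourier transform of $\chi$ is supported in $[-6,6]$. By Poisson summation, $Q(\omega)=0$ for $6/\sigma<|\omega|\le\pi$.

Let $C_1$ be a constant upper bound for the $\lambda_j$. Then
$$\rho(s)\le\frac C\sigma\log(1+C_1s),\qquad\tau(s)^2\le\frac{C}{\sigma(1+C_1s)}.$$
Thus $\Theta_{q_\sigma}(R)\le C\sigma^{-1/2}e^{-c\sigma R}$, and (4) completes the proof. ∎

*Proof of Theorem III.3.* The region $\mathcal C$ is closed, and increasing either coordinate of a point in $\mathcal C$ keeps it in $\mathcal C$. This gives condition 1. Conditions 2 and 3 follow from (6).

Conversely, let $b$ satisfy the three conditions. We smooth the cusp of $g_\sigma$ and then add a small bump at each dyadic scale.

For real $\ell\ge1$, put $m=\lceil\ell^2\rceil$ and let $f_\ell(k)=4^{-m}\binom{2m}{m+k}$. This PMF is symmetric and log-concave, with transform $F_\ell(\omega)=\cos^{2m}(\omega/2)$. It satisfies
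$$f_\ell(k)\le\ell^{-1}e^{-k^2/(4\ell^2)},\qquad\max\{0,1-\ell^2\omega^2/2\}\le F_\ell(\omega)\le e^{-\ell^2\omega^2/4}.\tag{17}$$
The first bound follows from $f_\ell(0)\le m^{-1/2}$ and, for $0\le k\le m$,
$$\frac{f_\ell(k)}{f_\ell(0)}=\prod_{i=1}^{k}\Big(1-\frac{2i-1}{m+i}\Big)\le e^{-k^2/(2m)}.$$
The others follow from $1-x^2\le\cos^2x\le e^{-x^2}$ for $|x|\le\pi/2$.

Let $\sigma\ge10$, and let $\ell$ range over the powers of two in $[2,\sigma]$. Define
$$\alpha_\ell=-\frac{\log\ell}{\log\sigma}\in[-1,0),\qquad w_\ell=\frac{\ell^{1/2}\,\sigma^{b(\alpha_\ell)}}{\log^2\sigma},$$
with $\sigma^{-\infty}=0$. Condition 3 gives $w_\ell\le\ell/(\sigma\log^2\sigma)$, so $\sum_\ell w_\ell\le2/\log^2\sigma<1$. With $\ell_0=\sigma/\log\sigma$, set
$$q_\sigma=\Big(1-\sum_\ell w_\ell\Big)\,g_\sigma*f_{\ell_0}+\sum_\ell w_\ell f_\ell.\tag{18}$$
Convolution preserves symmetry and log-concavity. Every term in (18) is therefore symmetric and nonincreasing in $|k|$. Every term also has a nonnegative Fourier transform.

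We next verify (7). The ratio $(g_\sigma*f_{\ell_0})(k)/g_\sigma(k)$ lies between the two sums $\sum_jf_{\ell_0}(j)e^{\pm|j|/\sigma}$. By (17), both are $1+O(\ell_0/\sigma)$. Also, since $\ell\le\sigma$,
$$w_\ell f_\ell(k)\le\frac{e^{-k^2/(4\sigma^2)}}{\sigma\log^2\sigma}\le\frac{C\,g_\sigma(k)}{\log^2\sigma}.$$
There are $O(\log\sigma)$ bumps, so (7) holds. In particular the family is admissible, and its boundary equals $-1/2$ for $\alpha<-1$. It remains to consider a fixed $\alpha\in[-1,0)$.

Suppose first that $b(\alpha)<\beta<0$. Take $\alpha'\in(\alpha,0)$ and $E=\{|\omega|\le\sigma^{\alpha'}\}$. Consider the first term of (18) together with the bumps having $\ell\ge\sigma^{-\alpha}$. By (17), outside $E$ their total transform is at most
$$\exp\left(-\frac{\sigma^{2(\alpha'-\alpha)}}{4\log^2\sigma}\right),$$
which decays faster than every power of $\sigma$. Each remaining bump has $\alpha_\ell>\alpha$. By Parseval's identity and (17), its transform has $L^2$ norm at most $w_\ell\ell^{-1/2}\le\sigma^{b(\alpha)}/\log^2\sigma$.

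Thus $\int_{E^c}|Q|^2\le\sigma^{2\beta}$ for large $\sigma$. By Lemma A.2(ii), distortion $O(\sigma^\beta)$ is attained at rate $O(\sigma^{\alpha'}\log\sigma)$, so $(\alpha',\beta)\in\mathcal C$. Letting $\alpha'\downarrow\alpha$ shows that $(\alpha,\beta)\in\mathcal C$.

Suppose instead that $\beta<b(\alpha)$. By right-continuity, there is an $\alpha'\in(\alpha,0)$ with $b(\alpha')>\beta$. For large $\sigma$, some bump has $\sigma^{-\alpha'}\le\ell<2\sigma^{-\alpha'}$, and then $b(\alpha_\ell)\ge b(\alpha')$. All the transforms are nonnegative, so $Q\ge w_\ell/2$ on $|\omega|\le1/\ell$. Lemma A.2(i) with $\mu=1/(\pi\ell)$ gives
$$\Delta_{q_\sigma}(\sigma^{\alpha'})\ge c\,w_\ell\,\ell^{-1/2}\ge\frac{c\,\sigma^{b(\alpha')}}{\log^2\sigma}.$$
This excludes every pair whose first coordinate is below $\alpha'$ and whose second is below $b(\alpha')$. Those pairs form a neighborhood of $(\alpha,\beta)$, so $(\alpha,\beta)\notin\mathcal C$. ∎

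*Proof of Theorem III.4.* By Poisson summation, $Q(\omega)\asymp e^{-\sigma^2|\omega|^2/2}$ on $[-\pi,\pi]^\nu$, uniformly in $\sigma\ge1$. Let $L=L(\sigma)$ satisfy $L/\log\sigma\to\infty$ and $L/\sigma^2\to0$. Put $s=e^{2L}$ and $w=\sqrt{2L}/\sigma$, so that $w\to0$ and, eventually, $w\ge1/\sigma$.

Let $\mu_1,\dots,\mu_r$ be the $r$ largest eigenvalues of $S$. The others vanish. The product $\mu_1\cdots\mu_r$ is the sum of the principal $r\times r$ minors of $S$, and so is a nonzero trigonometric polynomial. Its lowest-order homogeneous Taylor term at the origin is nonzero almost everywhere. Each $\mu_j$ is also bounded above. Hence, for almost every fixed $u\in\mathbb R^\nu$ and each $j\le r$,
$$\log\mu_j(wu)=O(\log\sigma)=o(L).$$
It follows that
$$\frac1{2L}\log\big(1+s\lambda_j(wu)\big)\longrightarrow(1-|u|^2)_+.$$
For $2L\ge1$ and $wu\in[-\pi,\pi]^\nu$, the left side is at most $\log(1+Ce^{1-|u|^2})$, which is integrable on $\mathbb R^\nu$. Dominated convergence gives
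$$\rho(e^{2L})\sim rL\Big(\frac w{2\pi}\Big)^\nu\int_{\mathbb R^\nu}(1-|u|^2)_+\,du=\frac{r\,L^{1+\nu/2}}{\kappa_\nu\,\sigma^\nu}.\tag{19}$$
Always $s\tau(s)^2\le A$. By Lemma A.1, the frequencies $|\omega|\le1/\sigma$ alone give $s\tau(s)^2\ge c\sigma^{-\nu}$. Therefore
$$\log\big(1/\tau(e^{2L})\big)=L+O(\log\sigma).\tag{20}$$

Let $L^*=(\kappa_\nu\sigma^\nu R/r)^{2/(\nu+2)}$ and fix $0<\gamma<1$. By hypothesis, both $L=(1\pm\gamma)L^*$ meet the conditions above. For the minus sign, (19) gives $\rho(e^{2L})\le R$ eventually, and we apply (4). For the plus sign, $R\le\rho(e^{2L})/(1+\gamma)$ eventually and $\rho(e^{2L})\to0$, and we apply (5) with $\epsilon=\gamma/(1+\gamma)$. By (20),
$$(1-\gamma-o(1))L^*\le\log\frac1{\Delta_{q_\sigma}(R)}\le(1+\gamma+o(1))L^*.$$
Letting $\gamma\to0$ proves the asymptotic formula.

It remains to compute $r$ when $\phi(\mathbf x)=x_\Lambda$. Let $h_0=1,h_1,\dots,h_{a-1}$ be an orthonormal basis for the functions of one source letter. The nonconstant products $\prod_{k\in\Lambda}h_{i_k}(X_k)$ form a basis for the span of the entries of $U_0$. Translates of such products are either equal or orthogonal. In this basis the spectral density is block diagonal, with one block of rank one for each class of products under translation. So $r$ is the number of classes.

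For a word, each class has exactly one member whose first factor is nonconstant. For a square patch, each class has exactly one member with a nonconstant factor in the first row and a nonconstant factor in the first column. Counting these members by inclusion-exclusion gives the stated values. ∎

*Proof of the Corollary.* The transform of $g_\sigma$ is
$$\left(1+\frac{\sin^2(\omega/2)}{\sinh^2(1/(2\sigma))}\right)^{-1}.$$
In both dimensions, therefore, $Q\asymp x^{-2}$ with $x=\prod_i(1+\sigma|\omega_i|)$. By Lemma A.1, we may bound (2) by integrating over $[-w,w]^\nu$, with $w=\pi$ for upper bounds and $w=\omega_0$ for lower bounds.

On this cube, $x$ has density $(\pi\sigma)^{-\nu}\zeta(x)$ on $[1,(1+\sigma w)^\nu]$, where
$$\zeta(x)=1\quad(\nu=1),\qquad\zeta(x)=\log\min\{x,(1+\sigma w)^2/x\}\quad(\nu=2).$$
Let $s=u^4$ with $C\le u\le c\sigma^\nu$. The two choices of $w$ give comparable values of $\zeta(u)$, both at least one, and $|\zeta(x)-\zeta(u)|\le|\log(x/u)|$. Hence
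$$\rho(s)\le C\sigma^{-\nu}\int_0^\infty\log\Big(1+\frac{Cu^4}{x^4}\Big)\big(\zeta(u)+|\log(x/u)|\big)\,dx\le C\sigma^{-\nu}u\,\zeta(u).$$
Restricting to $u/2\le x\le u$ gives $s\tau(s)^2\ge c\sigma^{-\nu}u\,\zeta(u)$. With $R=\rho(s)$, these bounds and (3) show that
$$R\asymp s\tau(s)^2\asymp\sigma^{-\nu}u\,\zeta(u),\qquad\Theta_q(R)\asymp\sigma^{-2\nu}R^{-3/2}\zeta(u)^2.$$

As $u$ varies, $R$ covers an interval of the form $[C\sigma^{-\nu},c]$. For $\nu=2$,
$$\log\min\{\sigma^2R,1/R\}=\zeta(u)+O(1+\log\zeta(u))\asymp\zeta(u).$$
The resulting expressions for $\Theta_q(R)$ change by a bounded factor when $R$ is doubled. The corollary now follows from (4), and from (5) with $\epsilon=1/2$. ∎
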